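# On the Computational Power of Each Component of the Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Which parts of a Transformer does its computational power depend on? For the hard-attention encoder-decoder, Bhattamishra, Patel and Goyal (2020) concluded that Turing-completeness requires both the decoder's feedforward network and the residual connection around cross-attention. We show that it requires neither, and we determine the exact power of every ablation that leaves the network connected. Each falls into one of four levels. Up to polynomial changes in running time, $T$ decoding steps on an input of length $n$ are equivalent to a Turing machine with time $T$ and space $O(\log n)$, $O(n+\log T)$, $n^{O(1)}\log T$, or unrestricted. A connected architecture is Turing-complete exactly when it keeps decoder self-attention or the cross-attention residual. With neither, it recognizes precisely the languages in logarithmic space. Finally, we prove unconditional exponential separations between the levels on the task of counting in binary.

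## 1 Introduction

The Transformer (Vaswani et al., 2017) combines attention blocks, feedforward networks, residual connections and positional encodings. Pérez et al. (2019) proved that this combination is Turing-complete, given hard attention and exact arithmetic. They asked whether the residual connections are essential.

Bhattamishra et al. (2020) took up the general problem of what each component contributes. They argued that most components are redundant, but that three are necessary: cross-attention, the residual connection around it, and the decoder's feedforward network. Their argument for the residual is that, without it, a hard-attention head over $n$ positions has at most $2^n-1$ possible outputs.

That bound is correct, and we improve it to a polynomial. It does not rule out Turing-completeness, however, because a decoder with few possible outputs can still consult an unbounded history of them. What a component really determines is how much memory the decoder can use in a given number of steps.

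Table 1 gives the full answer. It involves four decoder components: self-attention (SA), the cross-attention residual (Res), the feedforward network (FF) and the positional encoding (PE).

| Level | Decoder has | Space in $T$ steps | Polynomial steps | $2^{n^{O(1)}}$ steps | No bound |
|---|---|---|---|---|---|
| 0 | neither SA nor Res | $\log n$ | L | L | L |
| 1 | Res, but neither SA nor FF | $n+\log T$ | polynomial time with linear space | PSPACE | RE |
| 2 | SA, but neither Res nor PE | $n^{O(1)}\log T$ | P | PSPACE | RE |
| 3 | Res+FF, Res+SA, or SA+PE | unrestricted | P | EXP | RE |

*Table 1: The power of every connected ablation. Each entry is an exact characterization.*

Our contributions are as follows.

- We determine which ablations are Turing-complete. A Transformer with no residual connections simulates Turing machines with polynomial slowdown, and one with no feedforward networks does so with constant slowdown.
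- We give matching upper and lower bounds for every connected ablation and every budget of at least linearly many steps.
- We show that the classification survives when positional encodings are replaced by masking.
- We separate the levels on a generation task without any complexity assumption.

## 2 Related Work

**Computational power of neural networks.** Siegelmann and Sontag (1992) simulated Turing machines by recurrent networks that hold stacks in Cantor encodings. We use their encoding at level 3. We also use counter machines (Minsky, 1961), multi-head automata (Hartmanis, 1972) and the sign-pattern method of Goldberg and Jerrum (1995). The identity behind our level-1 memory is familiar from Chinese-remainder algorithms (Hesse et al., 2002).

**Theoretical work on Transformers.** The closest work is Bhattamishra et al. (2020). Their simulation gives the case Res+FF of Table 1, and their finite-range observation is the starting point of our upper bounds. Merrill and Sabharwal (2024) characterized P by polynomial chains of thought. Completeness has since been proved with constant bit size (Li and Wang, 2025), with length-scaled softmax (Jiang et al., 2025), and with sliding windows and no positional encoding (Li et al., 2026). Yin and Gao (2026) characterize P and RE for softmax decoders with vector feedback. Ahvonen et al. (2026) give logical characterizations of encoder-decoders. Dong et al. (2021) study the removal of residual connections through rank collapse. We know of no earlier exact classification of ablations.

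Several devices below are borrowed. Lookup by position and counting by averaging go back to Pérez et al. (2019), and Jiang et al. (2025) run counter machines on a chain of thought. Li and Wang (2025) use the generated sequence as a queue. Lingle (2024) compresses attention over finitely many keys into a table. Chiang (2025) evaluates hard-attention encoders exactly in uniform $\mathrm{TC}^0$.

## 3 Definitions and Preliminaries

All parameters are rational and all arithmetic is exact. An input $w\in\Sigma^n$ is presented as $s_1\cdots s_N=\#\,w\dashv$, with $N=n+2$. We write $[s]$ for the one-hot encoding of $s$ and $\mathbb I(\cdot)$ for an indicator.

### 3.1 Turing Machines

Turing machines are deterministic and have a read-only input tape. Space refers to the work tapes. L denotes logarithmic space and RE the recursively enumerable languages. A class of networks is *Turing-complete* if the languages it recognizes are exactly those in RE. This is also the definition of Bhattamishra et al. (2020).

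### 3.2 Transformer Architecture

**Attention.** A head consists of affine maps $Q,K,V:\mathbb Q^d\to\mathbb Q^d$. Given $y$ and $u_1,\dots,u_m$, it *selects* the indices $j$ of maximal score and returns the average of $Vu_j$ over them. The score is either $\langle Qy,Ku_j\rangle$ or $-|\langle Qy,Ku_j\rangle|$. Our theorems hold for each choice. We write $\mathrm{Att}(y;u_1,\dots,u_m)$ for a sum of finitely many heads.

**Encoder.** The input at position $i$ is an embedding of $s_i$ plus $\mathrm{pos}_e(i)$. A layer maps $x_i$ to $O(a_i)+a_i$, where $a_i=\mathrm{Att}(x_i;x_1,\dots,x_N)+x_i$ and $O$ is a ReLU network. Heads may be masked to $j\le i$. The last layer produces $e_1,\dots,e_N$.

**Decoder.** A layer with inputs $y_1,\dots,y_t$ computes
$$p_t=\mathrm{Att}(y_t;y_1,\dots,y_t)+y_t,\qquad a_t=\mathrm{Att}(p_t;e_1,\dots,e_N)+p_t,$$
and outputs $O(a_t)+a_t$. The first attention term is SA and the second is *cross-attention*. The summand $+p_t$ is Res, and $O$ is FF.

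**The complete Transformer.** The encoder and decoder each have a fixed positive number of layers. Starting from a fixed seed $o_0$, step $t\ge1$ feeds $o_{t-1}+\mathrm{pos}_d(t)$ through the decoder and obtains $o_t$. The summand $\mathrm{pos}_d(t)$ is PE. The network halts as soon as one of the first two coordinates of $o_t$ is positive, and accepts if the first is.

Each coordinate of a positional encoding is a rational Laurent polynomial in the position. This includes the encodings $(i,1)$ of Bhattamishra et al. and $(1,i,1/i,1/i^2)$ of Pérez et al.

**Directional Transformer.** This variant, from Bhattamishra et al. (2020), has no positional encodings. Its encoder heads are masked, and cross-attention at step $t$ sees only the first $\min(t,N)$ positions.

**Remark 1.** Positional encodings must be restricted somehow, since an arbitrary encoding could itself list the members of a language.

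**Remark 2.** We allow several heads per block, as in practice. Proposition 4.2 treats the single-head formalism. The last layer's output is fed back with no further output map, as in the constructions of Bhattamishra et al.

### 3.3 Ablations

There are five blocks, two in the encoder and three in the decoder. Each has an operation and a residual connection. An *architecture* is obtained by deleting any subset of these ten components from all layers, and possibly deleting PE.

An architecture is *connected* if it keeps cross-attention and each other block keeps its operation or its residual. Of the $2^{11}$ architectures, 324 are connected. Table 1 assigns exactly one *level* to each of them.

## 4 Primary Results

### 4.1 Turing-Completeness Results

**Theorem 4.1.** *An architecture is Turing-complete if and only if it is connected and has SA or Res. A connected architecture with neither recognizes exactly L, even with unlimited steps.*

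*Proof Sketch.* The keys selected by a head are determined by an affine basis of at most $d+1$ of them. Without Res, a layer's output therefore has a name of $O(\log N)$ bits. Without SA, this name and the time are the entire state. Conversely, cross-attention alone can move the heads of a multi-head automaton.

Either component supplies unbounded counters. With Res, increments accumulate in the state. With SA, averaging past increments reveals the sign of their sum. The full proof is in Appendix E.1. ∎

The residual is also unnecessary in the formalism for which its necessity was asserted. The argument given there explicitly covers inputs accompanied by auxiliary symbols.

**Proposition 4.2.** *Consider the model of Bhattamishra et al. (2020), with one layer, one head per block, encoding $(i,1)$ and score $-|\langle q,k\rangle|$. Delete the cross-attention residual and the feedforward networks. With a fixed prefix of auxiliary symbols before the input, this model is Turing-complete.*

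The construction is in Appendix E.2.

### 4.2 Analysis of Components

**Theorem 4.3.** *Let $\mathcal A$ be a connected architecture and let $T(n)\ge n+2$. A language is decided by a Transformer of architecture $\mathcal A$ in $T^{O(1)}$ steps if and only if it is decided by a Turing machine that runs in time $T^{O(1)}$ and simultaneously in space*
$$O(\log N),\qquad O(N+\log T),\qquad N^{O(1)}\log T,\qquad\text{or}\qquad T^{O(1)},$$
*according as $\mathcal A$ has level 0, 1, 2 or 3.*

*Proof Sketch.* Level 0 is as above.

At level 1 the decoder can only add encoder values to its state. These have a common denominator of $O(N)$ bits, which gives the upper bound. To attain it, let $\Pi$ be the product of the primes up to $N$. Each number $2^j/\Pi<1$ is a short integer combination of $1$ and the fractions $1/p$. By adding such fractions and testing signs, the decoder operates a stack of $\Omega(N)$ bits in one coordinate.

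At level 2 each layer receives only polynomially many different vectors. Self-attention depends only on how often each has occurred, so the history reduces to polynomially many counters. Conversely, tuples of input positions can address that many counters.

At level 3 the decoder has a full tape. With Res, either FF or SA can conditionally rescale a Cantor encoding. With SA and PE, attention at distance about $\sqrt{2t}$ retrieves the previous configuration of a Turing machine. The full proof is in Appendices C, D and E.1. ∎

**Theorem 4.4.** *Theorems 4.1 and 4.3 also hold for the decoder ablations of the directional Transformer, with the encoder intact and PE counted as absent.*

**Discussion.** Deleting every residual connection leaves SA+PE, which has level 3. This answers the question of Pérez et al. Deleting every feedforward network leaves Res+SA, for which the slowdown is constant (Lemma D.5).

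With polynomially many steps, deleting Res costs nothing if SA remains. Deleting both costs nothing if and only if L = P. With exponentially many steps, levels 1 and 2 match the full Transformer if and only if PSPACE = EXP.

## 5 Implications for Counting

By Theorem 4.3, separating levels 1, 2 and 3 as language classes would settle open questions about time and space. For generation we can prove separations outright.

Let a Transformer print, at each step, either nothing or a symbol determined by the signs of the coordinates of $o_t$. It *counts* if on every input it prints the binary numerals $1;10;11;100;\dots$ forever. Its *delay* $D=D(n,m)$ is the largest number of steps spent on one $m$-bit numeral and its separator, over inputs of length $n$.

**Theorem 5.1.**

1. *No Transformer of level 0 counts.*
2. *If one of level 1 counts, then $D\ge 2^{(m-1)/c-N}$ for some constant $c$. For every $c$, delay $mN^{O(1)}2^{\max(0,m-cN)}$ is achievable.*
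3. *If one of level 2 counts, then $D+1\ge2^{(m-1)/N^k}$ for some constant $k$. For every $k$, delay $mN^{O(1)}2^{m/N^k}$ is achievable.*
4. *With Res+FF or Res+SA, delay $O(m)$ is achievable.*

*Proof Sketch.* The next $D$ outputs are determined by the signs of a family of polynomials in the current state. Counting sign patterns bounds the number of different length-$D$ stretches of output. The $m$-bit numerals require $2^{m-1}$ of them. See Appendix F. ∎

For $m=n^2$, level 1 needs exponential delay while level 2 has polynomial delay. For fixed $n$ and growing $m$, level 2 needs exponential delay, and restoring Res makes the delay linear. Bhattamishra et al. expected the residual to matter for counting, and in this sense it does.

## 6 Discussion and Final Remarks

**Take-Home Messages.** Cross-attention is the only component whose deletion alone destroys Turing-completeness. By itself it gives logarithmic space. Its residual adds linear memory and a bounded number of counters, while self-attention adds polynomially many counters. Any of the three pairs in the last row of Table 1 gives a full tape.

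Our results concern hard attention and exact arithmetic, without layer normalization. The upper bounds use the finite range of hard attention and do not extend to softmax. We also leave open the power of level 1 when an arbitrary linear map is applied between steps.

## A Roadmap

Appendix B collects known results. Appendix C simulates Transformers by Turing machines, and Appendix D gives the converse constructions. Appendix E deduces the results of Section 4. Appendix F proves Theorem 5.1.

## B Definitions and Known Results

**Fact 1** (Hesse et al., 2002). The sum and product of a list of binary integers, and the integer quotient of two, are computable in logarithmic space.

We represent rationals as unreduced fractions. Logspace functions are closed under composition. Hence every Transformer block is a logspace function of its input vectors, and $(e_1,\dots,e_N)$ is a logspace function of $w$.

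**Fact 2** (Jeřábek, 2012). For fixed degree, all complex roots of a nonzero rational polynomial can be approximated within $1/2$ in logarithmic space.

**Fact 3** (Hartmanis, 1972). L is the class of languages decided by deterministic two-way finite automata with finitely many heads on an end-marked input.

**Fact 4** (Chebyshev). We have $\mathrm{lcm}(1,\dots,N)=2^{O(N)}$. There is $\gamma>0$ such that, for $N\ge2$, the product $\Pi$ of the primes up to $N$ satisfies $\lfloor\log_2\Pi\rfloor\ge\gamma N$.

**Fact 5** (Warren, 1968; Goldberg and Jerrum, 1995). Any $s\ge1$ real polynomials of degree at most $\Delta\ge1$ in $\nu$ variables realize at most $(8es\Delta)^\nu$ sign vectors in $\{-,0,+\}^s$.

**Stack machines.** A *stack machine* has a finite control, a two-way input head, and finitely many binary stacks with push, pop and emptiness tests. It simulates a Turing machine of time $T$ and space $S$ with $O(T)$ operations and stack heights $O(S)$.

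The *integer code* of a stack is the number whose binary expansion is $1$ followed by the stack's bits, top last. With one scratch counter, an operation on this code at height $h$ takes $O(2^h)$ increments, decrements and zero tests.

## C Upper Bounds

Fix a Transformer. Constants in this appendix may depend on it.

### C.1 Technical Lemmas

For a cross-attention head with query $q$ and keys $k_i=Ke_i$, call the numbers $\langle q,k_i\pm k_j\rangle$ its *comparisons*. Their signs determine the selected set under either score, because $|a|-|b|$ has the sign of $(a-b)(a+b)$.

**Lemma C.1.** *Given $w$, every set selected by a cross-attention head is determined by a name consisting of $d+1$ signed positions. The head's output is logspace computable from $w$ and the name. The first name of the selected set is logspace computable from $w$ and the query.*

*Proof.* For the dot product, choose an affine basis of the selected keys, and let $H$ be its affine hull. The score is constant on $H$, so the selected set is $\{i:k_i\in H\}$.

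For the other score, let $\mu=\min_i|\langle q,k_i\rangle|$. Choose an affine basis of those signed keys $\pm k_i$ whose inner product with $q$ equals $\mu$, and let $H$ be its hull. The selected set is $\{i:k_i\in H\text{ or }-k_i\in H\}$.

Either basis has at most $d+1$ elements, and we pad it by repetition. Membership in $H$ is decided by determinants of constant size, so Fact 1 gives the output. To find the first name, try all names in order and compare their sets with the selected set. ∎

Without Res, the names chosen by a layer's heads determine the layer's output. We call this tuple the *name* of the output, and give the seed a name of its own. There are $N^{O(1)}$ names.

**Lemma C.2.** *Let $b$ be a common denominator of the parameters and put $\Lambda_m=b\cdot\mathrm{lcm}(1,\dots,m)$. For some constant $c$:*

1. *Every output of a cross-attention head lies in $\Lambda_N^{-c}\mathbb Z^d$ and has norm at most $N^c$.*
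2. *Every vector computed in the first $t$ steps has denominators dividing $\Lambda_{N+t}^{c(t+1)}$ and norm at most $(N+t)^{c(t+1)}$.*

*Proof.* A positional encoding at a position up to $m$ has norm polynomial in $m$, and its denominators divide a fixed power of $\Lambda_m$. An affine map multiplies a common denominator by $b$ and a norm bound by a constant. An average of at most $m$ vectors multiplies the denominator by a divisor of $\Lambda_m$ and preserves the norm bound. Sums and ReLU preserve common denominators. The encoder and each decoding step compose a bounded number of these operations. For part 1, note that a cross-attention output is an average of vectors $Ve_i$, whatever the query. ∎

### C.2 Level 0

**Proposition C.3.** *At level 0, the recognized language is in L. If decoding continues forever, the sequence $o_t$ is eventually periodic.*

*Proof.* Let $\nu=N^{O(1)}$ be the number of names. The name of $o_t$ is obtained from that of $o_{t-1}$ by a map $\Phi_t$, which is logspace computable given $w$ and $t$ in binary. The difficulty is that PE may change $\Phi_t$ at exponentially late times.

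The map $\Phi_t$ depends on $t$ only through the signs of the first layer's comparisons, taken over all named values of $o_{t-1}$. After multiplication by a fixed power of $t$, these comparisons form a list of $N^{O(1)}$ polynomials in $t$ of bounded degree. The list is logspace computable.

Approximate the roots of its nonzero members by Fact 2. Let $E$ consist of $1$ and all positive integers within distance $2$ of the real part of an approximation. Partition the positive integers into the singletons of $E$ and the maximal intervals avoiding $E$. The convex hull of an interval avoiding $E$ contains no root, since the floor of that root would lie in $E$. Thus $\Phi_t$ is constant on each part. There are $N^{O(1)}$ parts, and their sorted list is logspace computable. The last part is infinite, which proves eventual periodicity.

Process the parts in order, storing the index of the part and the current name. For a part of length $M$, simulate $\min(M,\nu)$ steps and check for halting. If $M>\nu$, the orbit has entered a cycle all of whose names have been checked. For finite $M$, find the cycle length $\lambda\le\nu$ and take $(M-\nu)\bmod\lambda$ more steps. For infinite $M$, reject. By Fact 1 this takes $O(\log N)$ space. ∎

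### C.3 Levels 1, 2 and 3

**Proposition C.4.** *The first $t\ge2$ steps of any Transformer can be simulated in time $(N+t)^{O(1)}$. The space can simultaneously be bounded by $O(N+\log t)$ at level 1 and by $N^{O(1)}\log t$ at level 2.*

*Proof.* The general bound follows from part 2 of Lemma C.2.

At level 1, each layer only adds head outputs to its input. Therefore
$$o_t=o_0+\sum_{j\le t}\mathrm{pos}_d(j)+v_t,\tag{1}$$
where $v_t$ is a sum of $O(t)$ head outputs. By Lemma C.2 and Fact 4, the integer vector $\Lambda_N^cv_t$ has $O(N+\log t)$ bits. Store this vector and $t$. Its next value is a logspace function of $w$, its present value and the string $1^t$. That string can be supplied from $t$ without being stored.

At level 2, there is no Res and no PE, so every input to a decoder layer has a name. Store the current name and a *table* recording how often each layer has received each name. This takes $N^{O(1)}\log t$ bits. To evaluate a self-attention head, maximize its score over the names with positive count, and average their values with the counts as weights. By Fact 1 and Lemma C.1, one step is a logspace function of $w$ and the stored data. ∎

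## D Constructions

### D.1 Common Tools

A function of two vectors is *bi-affine* if it is affine in each separately. After adding unused coordinates, any such function can serve as the inner product $\langle Qy,Ku\rangle$ of a head. A head *with penalty* $\pi$ has inner product $-\pi$, where $\pi$ is bi-affine and nonnegative on the vectors that occur. Under either score it selects the minimizers of $\pi$.

A feedforward block in a connected architecture can always act as the identity, through its residual or through $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$. It does so unless stated otherwise. Likewise $\mathrm{pos}_d=0$ unless stated otherwise.

The encoder passes on its inputs
$$e_i=\big([s_i],\,1/i,\,1/i^2\big).\tag{2}$$
If its attention block has no residual, a head with penalty $(1/i-1/j)^2$ provides the identity.

For an affine function $\theta$ of the decoder vector, define the cross-attention head $\mathrm{Test}[\theta]$ as follows. Its value is $\mathbb I(s_i=\#)$. Its inner product is $\theta\,\mathbb I(s_i=\#)$ for the dot-product score, and $\theta+1-2\,\mathbb I(s_i=\#)$ for the other score. It returns
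$$1\ \text{ if }\theta>0,\qquad 0\ \text{ if }\theta<0,\qquad 1/N\le1/2\ \text{ if }\theta=0.$$
This number may be multiplied by any fixed vector.

### D.2 Decoders without Res

A *pointer machine* has finitely many states and finitely many pointers. The pointers start at $1$ and stay in $\{1,\dots,N\}$. In state $u$, the machine chooses its next state from $u$ and the symbols under the pointers. It then moves each pointer by an amount in $\{-1,0,1\}$ that depends only on $u$. Two such steps simulate one step of a multi-head automaton. There are two optional features.

- **Arrays.** Each of finitely many arrays is indexed by a fixed tuple of pointers and has integer cells, initially zero. A step begins by adding $\Delta_A(u)\in\{-1,0,1\}$ to the current cell of each array $A$. The state may designate one array, whose current cell must then be nonzero. The next state may depend on that cell's sign.
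- **Recall.** Write $t=r(r-1)/2+i$ with $1\le i\le r$. For $t\ge2$, the next state may depend on the state held at step $t-r+2$.

**Lemma D.1.** *Every connected architecture without Res simulates pointer machines step for step. With SA it supports arrays. With SA and PE it also supports recall.*

*Proof.* We use one decoder layer. The vector $o_{t-1}$ contains the one-hot state $\beta$ and a copy of $e_z$ for each pointer $z$. Its other coordinates are zero. The accepting and rejecting states come first in $\beta$. Primes denote quantities at an attended step $j\le t$.

*Self-attention.* If this block has no residual, use the penalty
$$\|\beta-\beta'\|^2+\sum_z(1/z-1/z')^2.$$
It is bi-affine because $\|\beta\|^2=1$ and the squares $1/z^2$ are stored. It selects the steps with the present state and pointers, so the head can return $o_{t-1}$.

For an array $A$, use the penalty $\sum(1/z-1/z')^2$ over its index pointers, with value $\sum_u\Delta_A(u)\beta'_u$. Write the result $\theta_A$ in a spare coordinate. It is the content of the current cell divided by the number of visits to that cell. So $\theta_A\in[-1,1]$ has the sign of the cell.

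For recall, put $\mathrm{pos}_d(t)=(t,t^2,t^3,t^4)$ in spare coordinates. Use the penalty $((t-j+2)^2-2t)^2$, which is bi-affine in $\mathrm{pos}_d(t)$ and $\mathrm{pos}_d(j)$, with value $\beta'$. Since $r^2-r+2\le2t\le r^2+r$, we have $|r^2-2t|\le r$, while every other square is at distance at least $r+1$ from $2t$. For $t\ge2$ the head therefore selects exactly $j=t-r+2$, which lies in $\{1,\dots,t\}$. Its output is ignored at $t=1$.

*Next state.* Let $\theta_u=\theta_A$ if $u$ designates $A$, and $\theta_u=1$ otherwise. Consider each tuple consisting of a state $u$, scanned symbols, a recalled state if recall is used, and a sign $\epsilon=\pm1$. Let $\kappa$ count its entries, other than the sign, that differ from the actual ones. This is an affine function of one-hot coordinates. Include the head $\mathrm{Test}[\epsilon\theta_u-2\kappa]$, multiplied by the one-hot next state for that tuple. If $\kappa\ge1$, the argument is negative. If $\kappa=0$, it is nonzero and is positive for exactly one $\epsilon$. The sum of these heads is the new $\beta$.

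*Pointers.* For each pointer $z$ and each $\delta\in\{-1,0,1\}$, let $\mu_\delta$ indicate that the present state does *not* move $z$ by $\delta$. This is linear in $\beta$. Include a cross-attention head with value $e_i-\frac23e_1$ and penalty
$$\Big(\frac1z-\frac1i-\frac{\delta}{iz}\Big)^2+2\mu_\delta\,\mathbb I(s_i\ne\#).$$
Here $e_1$ is a constant vector, and the penalty is bi-affine by (2). Its first term is $(i-z-\delta)^2/(iz)^2\le1$. Hence the head selects $z+\delta$ if $\mu_\delta=0$, and position $1$ otherwise. The three heads sum to the encoder vector at the new position. ∎

**Lemma D.2.** *For every $k$, a pointer machine with arrays simulates a stack machine with $N^{O(1)}$ steps of initialization and $O(N+2^{h/N^k})$ steps per operation at height $h$.*

*Proof.* Represent a nonnegative counter $g$ by the odd cell content $2g-1$. An increment or decrement takes two steps, and a sign test decides whether $g=0$.

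Give each stack $k$ pointers, viewed as an address modulo $N^k$, together with a main array and a scratch array. The end markers allow the address to be changed by one in $O(N)$ steps. Initialize every main counter to $1$ and every scratch counter to $0$.

Each main counter holds the integer code of a substack. To push, increase the address and push onto that substack. To pop, pop the current substack and decrease the address. The stack is empty exactly when the current substack is. The bits are distributed cyclically, so each substack has height at most $\lceil h/N^k\rceil$. ∎

**Lemma D.3.** *A pointer machine with recall simulates any Turing machine with polynomial slowdown.*

*Proof.* With quadratic slowdown, assume a single work tape, infinite to the left, whose head starts in the rightmost cell. Let $C_\tau$ be the word formed by the rightmost $\tau+1$ cells after $\tau$ steps, with the state attached to the scanned cell and the last letter flagged. A pointer serves as the input head.

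Round $r$ consists of the steps $t=r(r-1)/2+i$ for $1\le i\le r$. Its $i$th step stores letter $i$ of $C_{r-1}$ in the next state. Round 1 stores $C_0$. For $i<r$ we have
$$t-r+2=(r-1)(r-2)/2+i+1,$$
so recall returns letter $i$ of $C_{r-2}$.

Letter $i$ of $C_{r-1}$ describes the same cell as letter $i-1$ of $C_{r-2}$. It is determined by letters $i-2,i-1,i$ of $C_{r-2}$ and the scanned input symbol. Here nonpositive indices denote blanks, and index $r$ denotes the end of the tape. The state remembers the last two letters recalled in the round, so it can compute the new letter.

Recalling the flagged letter announces that the next step is the last of the round. By then the scanned work cell has been seen. The last step ignores recall and makes the required move of the input head. Thus $\tau$ steps take $O(\tau^2)$ steps of the pointer machine. ∎

### D.3 Decoders with Res

A *register machine* is a finite program with rational registers. A distinguished register $z$ starts at $1$, changes only by $\pm1$, and stays in $\{1,\dots,N\}$. All other registers start at $0$. For rational constants $c,\lambda$ and a symbol $a$, the instructions are:

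- **(a)** $x\leftarrow x+c$;
- **(b)** $x\leftarrow x\pm\big(\frac1z-\frac1{z+1}\big)$, used only when $z<N$;
- **(c)** branch on whether $x>c$;
- **(d)** branch on whether $s_z=a$;
- **(e)** $x\leftarrow\lambda x$, for a register that always lies in $[0,4]$.

**Lemma D.4.** *Every connected architecture with Res executes one instruction of types (a)–(d) per step. With FF or SA, it also executes type (e).*

*Proof.* The state contains the one-hot instruction $\beta$, the registers, a clock equal to $t$ at step $t$, and a scratch coordinate $\tau_u=0$ for each instruction $u$. If the self-attention block has no residual, a head with penalty $t-j$ provides the identity.

For an affine function $\zeta$ with value in $\{1,\dots,N\}$, let $\mathrm{Fetch}[\zeta]$ be a cross-attention head that selects position $\zeta$. For the dot-product score its inner product is
$$\frac2i-\frac\zeta{i^2}=\frac{1-(1-\zeta/i)^2}{\zeta},$$
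and for the other score it is $1-\zeta/i$. We use three layers.

*Layer 1.* For each instruction $u$ of type (e), add $(\lambda-1)\beta_ux$ to $x$. With FF, use $\beta_ux=\mathrm{ReLU}(x-4+4\beta_u)$. With SA, use the penalty $t-(2\beta_u-1)j$ and the value $(\lambda-1)x'$. This selects the present step if $\beta_u=1$. Otherwise it selects step 1, where $x'=0$.

*Layer 2.* For each branch $u$, add to $\tau_u$ either $\mathrm{Test}[x-c]$ or $\mathrm{Fetch}[z]$ with value $\mathbb I(s_i=a)$. Then $\tau_u=1$ if the condition holds, and $0\le\tau_u\le1/2$ otherwise.

*Layer 3.* The following heads act in parallel.

- Repeat the heads of layer 2 with negated values. Their queries are unchanged, so they reset every $\tau_u$ to zero.
- Add $\mathrm{Test}[\beta_u+\tau_u-7/4]$ to the coordinate of the successor of $u$ when its condition holds. Add $\mathrm{Test}[\beta_u-\tau_u-1/4]$ to that of its other, or only, successor.
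- Subtract $\mathrm{Test}[\beta_u-1/2]$ from $\beta_u$. For type (a), add $c$ times this test to $x$.
- For type (b), add to $x$ the head $\mathrm{Fetch}[z]$ with value $\pm1/i$ and the head $\mathrm{Fetch}[z+\beta_u]$ with value $\mp1/i$. They cancel when $\beta_u=0$.
- Add $1$ to the clock, using a head of constant value.

None of the tests involving $\beta_u$ has a zero argument. Exactly one successor is activated, and the invariant is restored. ∎

**Lemma D.5.** *With instruction (e), a register machine simulates a stack machine with constant slowdown.*

*Proof.* Following Siegelmann and Sontag (1992), store the bits $b_1,b_2,\dots$, top first, as $x=\sum_j(2b_j+1)4^{-j}\in[0,1)$. The stack is nonempty exactly when $x>0$, and its top is $1$ exactly when $x>1/2$. To push $b$, add $2b+1$ and multiply by $1/4$. To pop, reverse these operations. ∎

**Lemma D.6.** *For every $c$, a register machine without instruction (e) simulates a stack machine in $N^{O(1)}+O(2^{\max(0,h-cN)})$ steps per operation at height $h$.*

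*Proof.* Instructions (a) and (c) provide counters, and (d) provides access to the input. Using integer codes, the machine runs any subroutine of space $O(\log N)$ in $N^{O(1)}$ steps. It keeps head positions in counters and moves $z$ as needed. It can add $\pm1/p$ to a register for any $p\le N$, since
$$\frac1p=1-\sum_{z=1}^{p-1}\Big(\frac1z-\frac1{z+1}\Big).$$

Let $\Pi$ be the product of the primes $p\le N$, and let $m=\lfloor\log_2\Pi\rfloor\ge\gamma N$. For $0\le j<m$, choose $a_p\in\{0,\dots,p-1\}$ with $a_p\Pi/p\equiv2^j\pmod p$. The Chinese remainder theorem gives $\sum_pa_p\Pi/p\equiv2^j\pmod\Pi$. Since $0<2^j<\Pi$,
$$\frac{2^j}{\Pi}=\sum_p\frac{a_p}{p}-\Big\lfloor\sum_p\frac{a_p}{p}\Big\rfloor .$$
The numbers $a_p$ and the floor are at most $N$. They and $m$ are computable in space $O(\log N)$ by Fact 1. Hence the machine can add $\pm2^j/\Pi$ to a register in $N^{O(1)}$ steps.

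Store a stack $b_0,\dots,b_{h-1}$ of height $h\le m$, top last, as
$$x=\frac1\Pi\sum_{j<h}b_j2^j,$$
and keep $h$ in a counter. Pushing $b$ adds $b2^h/\Pi$. The top bit is $1$ exactly when $x-2^{h-1}/\Pi+1/\Pi>0$. The machine performs these two additions, tests the sign and undoes them. To pop, it then subtracts $b_{h-1}2^{h-1}/\Pi$.

Use $\lceil c/\gamma\rceil$ such registers for the bottom of each stack. Together they hold at least $cN$ bits. Keep any further bits in an integer code. ∎

## E Proofs of the Primary Results

### E.1 Theorems 4.1 and 4.3

Propositions C.3 and C.4 give the upper bounds in Theorem 4.3. The converses are as follows.

- **Level 0.** Apply Fact 3 and Lemma D.1. A halting multi-head automaton takes polynomially many steps.
- **Level 1.** The stack heights are at most $cN+c\log T$ for some $c$. By Lemmas D.4 and D.6, each operation costs $T^{O(1)}$ steps.
- **Level 2.** The heights are at most $N^k\log_2T$ for some $k$. By Lemmas D.1 and D.2, each operation costs $O(N+T)$ steps.
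- **Level 3.** With Res, apply Lemmas D.4 and D.5. Without it, apply Lemmas D.1 and D.3.

These simulations also apply to machines that do not halt. Together with Proposition C.4, they show that levels 1, 2 and 3 recognize exactly RE. Level 0 recognizes exactly L.

Finally, consider a disconnected architecture. If its decoder self-attention block has lost both components, then $p_t=0$ in every layer. The output is the same at every step, so the language is decidable. In every other case the output does not depend on $w$. ∎

### E.2 Proposition 4.2

The recognized languages are in RE by direct simulation. Conversely, present the input as $\#_1\cdots\#_K\,w\dashv$. Every language in RE is recognized by a program that first loads $w$ into a counter and then runs a counter machine (Minsky, 1961). By inserting idle instructions, we put the program in the following form.

- Its labels are $\#_1,\dots,\#_K$ and the symbols of $\Sigma\cup\{\dashv\}$.
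- The start instruction $\#_1$ adds $K+1$ to a counter $z$ and is never revisited. Every other instruction changes at most one counter, by $\pm1$.
- A single *read* instruction jumps to the label $s_z$, where $K<z\le K+n+1$. All other jumps go to labels $\#_v$.
- A test of a counter $c\ne z$ has one target for $c=0$ and a *positive target* for $c>0$. No other jump leads to that positive target. Tests and reads change no counter.

The encoder acts as the identity on $([s_i],i,1)$. The decoder's output is the one-hot current label. Let $t$ be the number of decoder inputs so far. Uniform self-attention computes $1/t$, as the frequency of $\#_1$, and $c/t$ for every counter $c$, as the average increment. The residual of this block retains the label and the constant $1$.

Put $G=K+4$. Let $\epsilon_v=(c-\frac12)/t$ if $\#_v$ is the positive target of a test of $c$, and $\epsilon_v=0$ otherwise. Give cross-attention the values $[s_i]$ and the inner products
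$$B_i=\begin{cases}G\cdot\mathbb I(\#_i\text{ is not a target of the current instruction})+1-\epsilon_i,&i\le K,\\[2pt] G\cdot\mathbb I(\text{the current instruction is not read})+(i-z)/t,&i>K.\end{cases}$$
This is bilinear in the decoder and encoder vectors, because $i\,\mathbb I(i>K)=i-\sum_vv\,\mathbb I(s_i=\#_v)$. It can therefore be absorbed into the keys, with no query projection.

The head minimizes $|B_i|$. At a read, $B_i=0$ only for $i=z$. At any other instruction, targets have $0<B_i\le3/2$. All remaining positions have $B_i\ge3$, since tested counters are at most $t$ and $z/t\le K+1$. At a test, the target for zero has $B_i=1$. The positive target has $B_i<1$ if $c>0$, and $B_i>1$ if $c=0$. In every case the head returns the next label. ∎

### E.3 Theorem 4.4

For the upper bounds, append the visible length $\min(t,N)$ to each name, and add $1,\dots,N$ to the set $E$ in Proposition C.3. The proofs are otherwise unchanged.

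For the constructions, a masked encoder computes (2) in three layers.

1. Uniform attention to $\mathbb I(s_j=\#)$ gives $1/i$. A piecewise linear function of this gives $\mathbb I(i=2)$.
2. A head with penalty $\mathbb I(s_j=\#)$ and value $\mathbb I(j=2)$ gives $g_i=1/(i-1)$ for $i\ge2$, and $g_1=0$.
3. The uniform average of $1/j-g_j$ over $j\le i$ telescopes to $1/i^2$.

Let the simulated machine begin with an idle step. In that step cross-attention sees only $\#$, so every head returns a constant. Add to each layer a head with penalty $\mathbb I(s_i=\#)$ and value $g\,\mathbb I(s_i=\#)$. It returns the vector $g$ at step 1 and zero afterwards. Choose these vectors so that the idle step has its intended effect.

At steps $t\ge2$, a tied test returns at most $1/2$, as required. Pointers move by at most one per step, so every requested position is visible. Lemmas D.1 and D.4 thus remain valid, and recall is not needed. ∎

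## F Proof of Theorem 5.1

A stack machine counts using $O(m)$ operations per $m$-bit numeral and stacks of height at most $m$. The achievable delays follow from Lemmas D.1, D.2 and D.4–D.6. Part 1 follows from the eventual periodicity in Proposition C.3.

For the lower bounds, fix an input. A *window* is the record of what is printed in $D$ consecutive steps, including the silent ones. Let $W$ be the number of different windows in the run. The window starting just after a separator determines the next numeral, if that numeral has $m$ bits. Hence $W\ge2^{m-1}$.

**Level 1.** Consider a window starting at step $t$, and regard $o=o_{t-1}$ and $t$ as $d+1$ real variables. As in (1), every layer input or output in the window has the form
$$o+\sum_{j=0}^{r}\mathrm{pos}_d(t+j)+v,\qquad 0\le r<D.$$
By Lemma C.2, $v$ ranges over a fixed set of size $2^{O(N)}D^{O(1)}$. For every $r$ and $v$, list the coordinates of this vector and the comparisons of every cross-attention head on it. Multiply them by the positive quantity $\prod_{j=0}^{D-1}(t+j)^c$, for a sufficiently large constant $c$. This gives $2^{O(N)}D^{O(1)}$ polynomials of degree $O(D)$.

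By induction over steps and layers, two starting points with the same sign vector make the same selections and print the same window. Fact 5 gives $\log_2W=O(N+\log D)$. This proves part 2.

**Level 2.** Regard the table of Proposition C.4 at the start of the window as a vector $x$ of $\nu$ real variables, where $N\le\nu\le N^{O(1)}$. Within the window the table is $x+f$ for some $f\in\{0,\dots,D\}^\nu$. A self-attention head that selects a set $J$ of names, with values $V_a$, returns
$$\frac{\sum_{a\in J}(x_a+f_a)V_a}{\sum_{a\in J}(x_a+f_a)}.$$
The set $J$ is determined by the layer's current input name and the signs of the numbers $x_a+f_a$.

List all these numbers. Also list the cross-attention comparisons for every $f$, every layer, every input name and every choice of sets $J$ for the layer's heads. Clear their denominators, which are positive whenever the choice occurs. This gives at most $(D+1)^\nu2^{O(\nu)}$ polynomials of bounded degree in $x$.

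By the same induction, their signs and the name of $o_{t-1}$ determine the window. Fact 5 gives
$$\log_2W=O\big(\nu^2\log(D+1)\big)\le N^k\log_2(D+1)$$
for some constant $k$. This proves part 3. ∎
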